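\documentclass[aps,pre,onecolumn,amssymb]{revtex4}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{Addition of Unitary Random Matrices by a Determinant Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of the formulae of G\"orlich and Jarosz for the limiting eigenvalue density, and for the borderline of its support, in the models CUE plus CUE, CUE plus \ldots\ plus CUE, and CUE plus GUE. The summands are independent, their number and weights are fixed, and the eigenvalue distribution is shown to converge weakly in probability as the size $N$ grows. The proof rests on one inequality, obtained by induction on $N$: for any fixed matrix $A$ and a CUE matrix $U$, the mean logarithm of $|\det(A+U)|^2$ is within $\ln(N+1)$ of the logarithm of its mean. Each model then reduces to maximizing a function of one real variable. Neither free probability nor an estimate of small singular values is needed.
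\end{abstract}

\maketitle


\section{Introduction}
\label{s:Intro}

\subsection{Preface}

The eigenvalues of a large non--Hermitian random matrix typically fill a region of the plane. Finding their density involves two tasks. One must compute a candidate, usually from a regularized resolvent. One must also show that the eigenvalues follow it, which is not automatic, since a single very small singular value can change a determinant by an exponential factor.

G\"orlich and Jarosz~\cite{GJ} used a quaternion form of free probability to find the density and the borderline for $U_1+U_2$, for $U_1+\ldots+U_M$, and for $U+pH$, where the $U$'s are CUE matrices and $H$ is a GUE matrix. For $M$ unitary summands the domain is the disc of radius $\sqrt M$. For $U+pH$ it is an ellipse, with a circular hole when $0<p<1$. Their calculation addresses the first task, and they checked the outcome numerically.

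Rigorous proofs are known, and they treat the two tasks separately. The candidate is a Brown measure. Haagerup and Larsen~\cite[Example 5.5]{HL} computed it for sums of free Haar unitaries from their theory of $R$--diagonal operators, and Biane and Lehner~\cite[Sec.~4.3]{BL} deduced a formula for a Haar unitary plus a free normal operator. Convergence of the eigenvalues is due to Basak and Dembo~\cite{BD} for sums of unitary matrices, and follows from the work of Ho and Zhong~\cite{HZ} for a unitary plus a Hermitian matrix. These proofs build on the single ring theorem~\cite{GKZ}. They combine Schwinger--Dyson or subordination estimates close to the real axis with a bound on the least singular value, such as that of~\cite{RV}. A recent subharmonicity argument for GUE polynomials~\cite{CKMYZ} also needs such a bound, for an auxiliary ensemble.

A shorter route was suggested by Fyodorov and Khoruzhenko~\cite[Sec.~2]{FK}. They computed the mean square of the characteristic polynomial of $AU$, noticed that its logarithm reproduces the Brown measure, and asked when the logarithm may be exchanged with the average. Han and Song~\cite{HS} have justified such an exchange for matrices with independent entries, using fourth moments and concentration.

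We justify the exchange for CUE summands, with an explicit error at every $N$, and this settles both tasks at once. The limiting laws are not new. The new ingredient is Lemma~\ref{l:Lower}, of which we know no earlier statement, and whose proof uses only Schur complements and Jensen's formula.

Sec.~\ref{s:Formalism} contains the general identities and inequalities. Sec.~\ref{s:MCUE} solves the sum of $M\geq2$ CUE matrices (Theorem~\ref{t:MCUE}), and sec.~\ref{s:GUE} solves CUE plus GUE (Theorem~\ref{t:GUE}). Sec.~\ref{s:Summary} discusses the scope of the method.


\subsection{Summary of Potential Approach}
\label{s:Potential}

\begin{description}

\item[Models.] A CUE matrix is a Haar distributed $N\times N$ unitary matrix. The GUE matrix $H$ is normalized by $\av{|H_{ij}|^2}=1/N$, where brackets denote expectation. All summands are independent. Let $\mu_N$ give mass $1/N$ to each eigenvalue of the sum $X$. We say that $X$ has \emph{limiting density} $\rho$ if
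\[
\int\varphi\,\dd\mu_N\to\int\varphi\rho\,\dd^2z \qquad\text{in probability}
\]
for every bounded continuous $\varphi$. The mean eigenvalue distribution $\av{\mu_N}$ then has the same limit. Throughout, $z=x+iy$.

\item[Logarithmic potential.] In the sense of distributions,
\begin{equation}\label{eq:Potential}
\mu_N=\frac1\pi\,\partial_{\bar z}\partial_z\Phi_N,\qquad
\Phi_N(z)\equiv\frac1N\ln|\det(X-z1_N)|^2 .
\end{equation}
Suppose that a deterministic function $\Phi$ satisfies
\begin{equation}\label{eq:L1}
\int_K\av{|\Phi_N-\Phi|}\dd^2z\to0\qquad\text{for every compact }K\subset\mathbb C .
\end{equation}
Suppose also that $\Phi$ is locally Lipschitz, and that $\partial_z\Phi$ agrees almost everywhere with a locally Lipschitz function $G$ such that $zG\to1$ at infinity. This $G$ is the non--holomorphic Green's function. Then $X$ has limiting density
\begin{equation}\label{eq:Rho}
\rho=\frac1\pi\,\partial_{\bar z}G ,
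\end{equation}
where the derivative may be taken pointwise almost everywhere. Indeed, (\ref{eq:Potential}) and (\ref{eq:L1}) give convergence for smooth compactly supported $\varphi$. By Green's formula the total mass of $\rho$ is $\lim_{r\to\infty}\frac1{2\pi i}\oint_{|z|=r}G\,\dd z=1$, so convergence extends to bounded continuous $\varphi$.

\item[Jensen's formula.] If $\zeta$ is uniform on the unit circle, then $\av{\ln|\zeta-a|}=\ln\max(1,|a|)$. Factorizing a polynomial, we obtain
\begin{equation}\label{eq:Jensen}
\av{\ln|c_0+c_1\zeta+\ldots+c_n\zeta^n|}\geq\ln\max(|c_0|,|c_n|) .
\end{equation}

\item[Semicircle law.] The eigenvalue distribution $\sigma_N$ of $H$ converges weakly in probability to $\dd\sigma=\frac1{2\pi}\sqrt{4-\lambda^2}\,\dd\lambda$ on $[-2,2]$. For $p>0$ and $\im w>0$,
\begin{equation}\label{eq:Semicircle}
g=\int\frac{\dd\sigma(\lambda)}{w-p\lambda}\qquad\text{satisfies}\qquad w=\frac1g+p^2g .
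\end{equation}
See~\cite[Ch.~2]{AGZ}. This is the only random matrix theorem used in the proofs of Theorems~\ref{t:MCUE} and~\ref{t:GUE}.

\end{description}


\section{Determinant Formalism for Unitary Random Matrices}
\label{s:Formalism}

\subsection{Introduction}

For a complex square matrix $A$ of any size $N$, for $t\in[0,1]$ and $\epsilon\in\mathbb C$, put
\[
D_t(A)\equiv tA^\dagger A+(1-t)1_N,\qquad
P(A,\epsilon)\equiv\det\left(A^\dagger A+|\epsilon|^21_N\right).
\]
We shall bound the mean logarithm of $|\det(A+U)|^2$ from below, and its mean from above, in terms of the same quantity $\max_t\det D_t(A)$.


\subsection{Mean Logarithm of the Determinant}

\begin{lemma}\label{l:Lower}
For every fixed $A$, every $t\in[0,1]$ and a CUE matrix $U$,
\[
\av{\ln|\det(A+U)|^2}\geq\ln\det D_t(A).
\]
\end{lemma}

We remove one column of $U$ at a time, as is done for $\det(1_N-U)$ in~\cite{BHNY}. The point is to choose the direction of that column so that nothing is lost. Results in a similar spirit are the inequality of Dedieu and Shub for unitarily invariant matrices~\cite{DS} and Gurvits' inductive bound for the permanent~\cite{Gu}.

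\begin{proof}
By continuity we may take $0<t<1$. Write $D=D_t(A)$. The logarithm being averaged is bounded above, so averages may be taken in any order.

Since $\zeta U$ has the law of $U$, applying (\ref{eq:Jensen}) to $\det(A+\zeta U)$ shows that the left side is at least $\ln\max(1,\det A^\dagger A)$. This proves the lemma if $A^\dagger A\leq1_N$, for then $D\leq1_N$. It also proves it if $A^\dagger A\geq1_N$, for then $D\leq A^\dagger A$. In particular the lemma holds for $N=1$, and we proceed by induction.

In the remaining case $D^{-1}$ has eigenvalues on both sides of $1$, so $e^\dagger D^{-1}e=1$ for some unit vector $e$. Multiplying $A$ on the right by a fixed unitary matrix changes neither side of the inequality, so we may assume that $e$ is the first basis vector. Thus
\begin{equation}\label{eq:Choice}
D\begin{pmatrix}1\\ v\end{pmatrix}=\begin{pmatrix}1\\ 0\end{pmatrix}
\qquad\text{for some }v\in\mathbb C^{N-1}.
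\end{equation}

Write $U=W\diag(\zeta,U')$, where $W$, $\zeta$, $U'$ are independent CUE matrices of sizes $N$, $1$, $N-1$. Fix $W$, and split off the first row and column of
\[
B\equiv W^\dagger A=\begin{pmatrix}a&b\\ c&E\end{pmatrix}.
\]
Note that $D_t(B)=D$. For $\zeta\neq-a$ define the row vector $r=-b/(\zeta+a)$ and the matrix $A'=E+cr$. Taking a Schur complement,
\begin{equation}\label{eq:Schur}
|\det(A+U)|=|\zeta+a|\,|\det(A'+U')| .
\end{equation}

We now compute $\det D_t(A')$. Let
\[
T=\begin{pmatrix}r\\ 1_{N-1}\end{pmatrix},\qquad\text{so that}\qquad
BT=\begin{pmatrix}-\zeta r\\ A'\end{pmatrix}.
\]
As $|\zeta|=1$, we have $T^\dagger DT=t(BT)^\dagger BT+(1-t)T^\dagger T=D_t(A')+r^\dagger r$. Together with (\ref{eq:Choice}) this gives
\[
\begin{pmatrix}1&r\\ v&1_{N-1}\end{pmatrix}^{\!\dagger}
D\begin{pmatrix}1&r\\ v&1_{N-1}\end{pmatrix}
=\begin{pmatrix}1&r\\ r^\dagger&D_t(A')+r^\dagger r\end{pmatrix}.
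\]
Taking determinants, $|1-rv|^2\det D=\det D_t(A')$, that is,
\begin{equation}\label{eq:Key}
|\zeta+a|^2\det D_t(A')=|\zeta+a+bv|^2\det D .
\end{equation}

By (\ref{eq:Schur}), the induction hypothesis and (\ref{eq:Key}),
\[
\av{\ln|\det(A+U)|^2}_{U'}\geq\ln\det D+\ln|\zeta+a+bv|^2 .
\]
The number $a+bv$ does not depend on $\zeta$, so by (\ref{eq:Jensen}) the last term has a nonnegative average over $\zeta$. Averaging over $W$ finishes the proof.
\end{proof}


\subsection{Mean Square of the Determinant}

Let $\xi$ be a complex random variable with density $\frac{N+1}\pi(1+|\xi|^2)^{-N-2}$. Its law is rotation invariant, and the beta integral gives $\av{|\xi|^{2l}}=\binom Nl^{-1}$ for $0\leq l\leq N$. On average, adding a CUE matrix to $A$ has the same effect on $P$ as adding the number $\xi$ to $\epsilon$.

\begin{lemma}\label{l:Square}
For fixed $A$ and $\epsilon$, independent CUE matrices $U_j$ and independent copies $\xi_j$ of $\xi$,
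\[
\av{P(A+U_1+\ldots+U_M,\epsilon)}=\av{P(A,\epsilon+\xi_1+\ldots+\xi_M)} .
\]
\end{lemma}

This is a simple instance of Zirnbauer's color--flavor transformation~\cite{Zi}, and the case $M=1$, $\epsilon=0$ is~\cite[Eq.~(2.13)]{FK}. We prove it by orthogonality of minors, as in~\cite{MSS}.

\begin{proof}
It suffices to treat $M=1$ and iterate. Let $[A]_{IJ}$ be the minor with rows $I$ and columns $J$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
P(A,\epsilon)=\sum_{|I|=|J|}|\epsilon|^{2(N-|I|)}\,|[A]_{IJ}|^2 .
\end{equation}
Different minors of $U$ are orthogonal, since the law of $U$ is unchanged when a row or a column is multiplied by a phase. A minor of size $l$ has mean square $\binom Nl^{-1}$, since $\sum_J|[U]_{IJ}|^2=1$ and the columns may be permuted.

Apply (\ref{eq:CB}) to $A+U$, and expand each minor of $A+U$ as a signed sum of products of a minor of $A$ and the complementary minor of $U$. The cross terms average to zero. A minor of $A$ of size $N-k$ can be complemented by $\binom kl^2$ minors of $U$ of size $l$. Its squared modulus therefore has the coefficient
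\[
\sum_{l=0}^k\binom kl^2\binom Nl^{-1}|\epsilon|^{2(k-l)}=\av{|\epsilon+\xi|^{2k}} .
\]
By (\ref{eq:CB}), this is also its coefficient in $\av{P(A,\epsilon+\xi)}$.
\end{proof}

For $M=1$ and $\epsilon=0$, the substitution $t=1/(1+|\xi|^2)$ gives $\av{|\det(A+U)|^2}=(N+1)\int_0^1\det D_t(A)\,\dd t$. With Lemma~\ref{l:Lower} and the concavity of the logarithm we arrive at
\begin{equation}\label{eq:Sandwich}
\max_{0\leq t\leq1}\ln\det D_t(A)\leq\av{\ln|\det(A+U)|^2}\leq\ln\av{|\det(A+U)|^2}
\leq\max_{0\leq t\leq1}\ln\det D_t(A)+\ln(N+1).
\end{equation}
The constant is sharp: for $A=1_N$ the two middle terms are $0$ and $\ln(N+1)$.


\subsection{Exchanging the Logarithm and the Average}

\begin{lemma}\label{l:Exchange}
For fixed $A$ and $M\geq1$ independent CUE matrices, let $F=|\det(A+U_1+\ldots+U_M)|^2$. Then $\av F\geq1$, and
\[
\av{\ln F}\geq\ln\av F-M\ln(N+1),\qquad
\av{\,\left|\ln F-\ln\av F\right|\,}\leq M\ln(N+1)+2 .
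\]
\end{lemma}

\begin{proof}
By (\ref{eq:Sandwich}) and $D_0=1_N$, the average of $F$ over any one $U_j$ is at least $1$.

For $M=1$ the first displayed inequality is contained in (\ref{eq:Sandwich}). For $M\geq2$, let $\av\cdot_1$ be the average over $U_1$, let $\av\cdot'$ be the average over the other matrices, and put $F'=\av F'$. Using the case $M=1$ and then Jensen's inequality,
\[
\frac{\av F_1}{N+1}\leq e^{\av{\ln F}_1}\leq e^{\av{\ln F'}_1}\av{F/F'}_1 .
\]
Apply $\av\cdot'$. The last factor averages to $1$, so $\av{\ln F'}_1\geq\ln\av F-\ln(N+1)$. The induction hypothesis, with $A+U_1$ in place of $A$, gives $\av{\ln F}'\geq\ln F'-(M-1)\ln(N+1)$. Averaging this over $U_1$ proves the first inequality.

The second follows from $|\ln Y|\leq2Y-\ln Y$ with $Y=F/\av F$.
\end{proof}

All our models have the form $X=U_1+\ldots+U_M+pH$ with fixed $M\geq1$ and $p\geq0$. Define
\[
\Psi_N(z)\equiv\frac1N\ln\av{|\det(X-z1_N)|^2}_U ,
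\]
where only the unitary matrices are averaged.

\begin{lemma}\label{l:Reduction}
If $\Psi_N(z)$ converges in probability to a deterministic $\Phi(z)$ for almost every $z$, then (\ref{eq:L1}) holds.
\end{lemma}

\begin{proof}
Lemma~\ref{l:Exchange} with $A=pH-z1_N$ gives $\av{|\Phi_N-\Psi_N|}\leq(M\ln(N+1)+2)/N$ for every $z$, and also $\Psi_N\geq0$. The geometric mean of the singular values is at most their quadratic mean, so
\[
\Psi_N(z)\leq2\ln\left(|z|+M+p\sqrt{\Tr H^2/N}\right).
\]
Since $\av{\Tr H^2}=N$, the integrals $\int_K\av{\Psi_N^2}\dd^2z$ are bounded. By uniform integrability, $\int_K\av{|\Psi_N-\Phi|}\dd^2z\to0$.
\end{proof}

\emph{Remark.} The quaternion method takes $N\to\infty$ before removing a regulator $\epsilon>0$. This order of limits gives the same potential. Since $\ln(1+|\xi|^2)$ is $1$--Lipschitz, the density of $\xi_1+\epsilon$ is at most $e^{(N+2)\epsilon}$ times that of $\xi_1$. Jensen's inequality and Lemmas~\ref{l:Square} and~\ref{l:Exchange} then give
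\[
0\leq\av{\frac1N\ln P(X-z1_N,\epsilon)-\Phi_N(z)}\leq\frac{(N+2)\epsilon+M\ln(N+1)}N .
\]
By Voiculescu's theorem~\cite[Sec.~5.4]{AGZ}, the mean normalized traces of words in $X$ and $X^\dagger$ converge to those of the corresponding sum of free operators. Hence the densities found below are also those of the Brown measures of the free sums.


\section{CUE Plus \ldots\ Plus CUE Model}
\label{s:MCUE}

\subsection{Introduction}

We begin with unitary summands only.

\begin{theorem}\label{t:MCUE}
For fixed $M\geq2$, the sum $X=U_1+\ldots+U_M$ of independent CUE matrices has limiting density
\begin{equation}\label{eq:RhoM}
\rho=\frac{M^2(M-1)}{\pi\left(M^2-|z|^2\right)^2}\quad\text{for }|z|<\sqrt M ,
\end{equation}
and $\rho=0$ elsewhere. The borderline is the circle $|z|=\sqrt M$.
\end{theorem}

\subsection{Solution}

Let $z\neq0$. Lemma~\ref{l:Square} with $A=-z1_N$ and $\epsilon=0$ reads
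\[
\av{|\det(X-z1_N)|^2}=(N+1)^M\int R^N\prod_{j=1}^M\frac{\dd^2\xi_j}{\pi(1+|\xi_j|^2)^2},
\qquad R\equiv\frac{|z|^2+|\xi_1+\ldots+\xi_M|^2}{\prod_j(1+|\xi_j|^2)} .
\]
The function $R$ is bounded and continuous, and it is integrated against a fixed probability measure of full support. Its $L^N$ norm therefore tends to its supremum, and $\Psi_N(z)\to\Phi(z)\equiv\ln\sup R$.

By the triangle inequality we may seek the supremum among real $\xi_j\geq0$. If exactly one coordinate tends to infinity and the others stay bounded, then $\limsup R\leq1$. If two or more tend to infinity, then $R\to0$. Since $R(1,1,0,\ldots,0)=1+|z|^2/4>1$, the supremum is attained. A maximizer also maximizes $R$ over $\mathbb R^M$, so it is stationary:
\[
\frac{\xi_j}{1+\xi_j^2}=\frac s{|z|^2+s^2},\qquad s\equiv\xi_1+\ldots+\xi_M .
\]
If $s=0$, all the $\xi_j$ vanish. Otherwise each of them solves $\xi+1/\xi=s+|z|^2/s$. Two distinct roots of this equation add up to $s+|z|^2/s>s$, so they cannot both occur. In either case the $\xi_j$ are equal, and with $u=\xi_j^2$,
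\[
\Phi(z)=\max_{u\geq0}\left[\ln(|z|^2+M^2u)-M\ln(1+u)\right].
\]

The derivative of the bracket has the sign of $M-|z|^2-M(M-1)u$. The maximum is thus at $u=(M-|z|^2)/(M(M-1))$ if $|z|^2\leq M$, and at $u=0$ otherwise. Consequently
\begin{align*}
\Phi&=\ln M-(M-1)\ln\frac{M^2-|z|^2}{M(M-1)},& G&=\frac{(M-1)\bar z}{M^2-|z|^2}&&\text{for }|z|^2\leq M,\\
\Phi&=\ln|z|^2,& G&=\frac1z&&\text{for }|z|^2\geq M .
\end{align*}
The two lines agree on the circle, so $\Phi$ and $G$ are locally Lipschitz. Lemma~\ref{l:Reduction} and (\ref{eq:Rho}) now give (\ref{eq:RhoM}). \qed

\subsection{Examples: CUE Plus CUE and Additive Unitary Diffusion}

For $M=2$ we obtain the density $4/(\pi(4-|z|^2)^2)$ on the disc of radius $\sqrt2$.

For $r_\infty>0$, the rescaled sum $r_\infty X/\sqrt M$ has limiting density
\[
\frac{1-1/M}{\pi r_\infty^2\left(1-|z|^2/(Mr_\infty^2)\right)^2}\qquad\text{on }|z|<r_\infty .
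\]
If we let $M\to\infty$ after $N\to\infty$, this tends uniformly on the disc to $1/(\pi r_\infty^2)$. This is the central limit statement of~\cite{GJ}.


\section{CUE Plus GUE Model}
\label{s:GUE}

\subsection{Introduction}

Fix $p>0$. The answer is expressed through
\[
h(z,t)\equiv\frac{x^2}{(1+2p^2t)^2}+y^2+\frac{p^2}{1+p^2t},\qquad0\leq t\leq1,
\]
which is strictly decreasing in $t$. Let $\Omega$ be the set where $h(z,1)<1<h(z,0)$. Explicitly, $\Omega$ is given by
\begin{equation}\label{eq:Omega}
\frac{1+p^2}{(1+2p^2)^2}\,x^2+(1+p^2)\,y^2<1,\qquad x^2+y^2>1-p^2 .
\end{equation}
For $z\in\Omega$, let $\tau=\tau(z)$ be the unique solution of $h(z,\tau)=1$ in $(0,1)$, and put $q=1+2p^2\tau$.

\begin{theorem}\label{t:GUE}
For fixed $p>0$ and independent CUE and GUE matrices, $X=U+pH$ has limiting density
\begin{equation}\label{eq:RhoGUE}
\rho=\frac1\pi\left[\frac{\tau(1+p^2\tau)}q+\frac{x^2q^{-4}+y^2}{4p^2x^2q^{-3}+p^4(1+p^2\tau)^{-2}}\right]>0\quad\text{on }\Omega,
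\end{equation}
and $\rho=0$ elsewhere. The borderline consists of the ellipse in (\ref{eq:Omega}) and, for $p<1$, the circle of radius $\sqrt{1-p^2}$ inside it. The hole shrinks to a point at $p=1$ and is absent for $p>1$.
\end{theorem}

\subsection{Solution}

\emph{The potential.} Put
\[
f(z,t)\equiv\int\ln\left(t|z-p\lambda|^2+1-t\right)\dd\sigma(\lambda),
\]
which is continuous in $t\in[0,1]$, and define $f_N$ in the same way with $\sigma_N$ in place of $\sigma$. By (\ref{eq:Sandwich}) with $A=pH-z1_N$, the quantities $\Psi_N(z)$ and $\max_tf_N(z,t)$ differ by at most $\ln(N+1)/N$.

For $y\neq0$ the integrand is jointly continuous in $(\lambda,t)$, and it is $O(1+|\lambda|)$ uniformly in $t$. Since $\av{\int\lambda^2\dd\sigma_N}=1$, large $|\lambda|$ may be cut off. The semicircle law, applied on a finite grid of values of $t$, then gives $\sup_t|f_N-f|\to0$ in probability. Thus Lemma~\ref{l:Reduction} applies with
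\[
\Phi(z)=\max_{0\leq t\leq1}f(z,t).
\]
This is a variational form of the formula of Biane and Lehner~\cite[Sec.~4.3]{BL}. As they do, we evaluate it by moving $z$ away from the real axis.

\emph{The maximizer.} Fix any $z$ and $0<t<1$. Let $\eta=\sqrt{y^2+1/t-1}$ and $w=x+i\eta$, so that $t|z-p\lambda|^2+1-t=t|w-p\lambda|^2$. With $g$ as in (\ref{eq:Semicircle}), put
\[
m\equiv\int\frac{\dd\sigma(\lambda)}{|w-p\lambda|^2}=-\frac{\im g}\eta .
\]
Differentiating under the integral,
\begin{equation}\label{eq:Derivatives}
\partial_tf=\frac{t-m}{t^2},\qquad\partial_zf=\re g-imy .
\end{equation}
The imaginary and real parts of $w=1/g+p^2g$ give
\begin{equation}\label{eq:g}
|g|^2=\frac m{1+p^2m},\qquad\re g=\frac{mx}{1+2p^2m}.
\end{equation}
So the identity $|g|^2=(\re g)^2+m^2\eta^2$ says that $\kappa(m)=1$, where
\[
\kappa(u)\equiv u(1+p^2u)\left[\frac{x^2}{(1+2p^2u)^2}+\eta^2\right].
\]
The function $\kappa$ is strictly increasing for $u\geq0$, because $4p^2u(1+p^2u)=(1+2p^2u)^2-1$. Hence $t-m$, and with it $\partial_tf$, has the sign of
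\[
\kappa(t)-1=t(1+p^2t)\left(h(z,t)-1\right).
\]
Since $h$ decreases in $t$, the maximum of $f(z,\cdot)$ for $z\in\Omega$ is at $t=\tau(z)$, and there $m=\tau$. The maximum is at $t=0$ if $|z|^2\leq1-p^2$, and at $t=1$ if $z$ lies on or outside the ellipse. Extend $\tau$ to the plane by these two values.

\emph{The density.} The extended $\tau$ is locally Lipschitz, because $h$ is smooth and $\partial_th\leq-p^4/(1+p^2)^2$. The segment $[-2p,2p]$ lies strictly inside the ellipse, as $4p^2(1+p^2)<(1+2p^2)^2$. So at $t=\tau(z)$ the argument of the logarithm in $f$ is positive for all $\lambda\in[-2,2]$, and $f$ is smooth near every point $(z,\tau(z))$. It follows that
\[
\Phi(z)=f(z,\tau(z))\qquad\text{and}\qquad G(z)\equiv(\partial_zf)(z,\tau(z))
\]
are locally Lipschitz. Off the boundary of $\Omega$, either $\partial_tf=0$ at $t=\tau$ or $\tau$ is locally constant. Therefore $\partial_z\Phi=G$ almost everywhere.

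In the hole $G=0$. Outside the ellipse $G=\int(z-p\lambda)^{-1}\dd\sigma(\lambda)$, which is holomorphic and satisfies $zG\to1$. Hence (\ref{eq:Rho}) applies, and $\rho$ vanishes in both regions. In $\Omega$, equations (\ref{eq:Derivatives}) and (\ref{eq:g}) with $m=\tau$ give
\begin{equation}\label{eq:GGUE}
G=\frac{\tau x}q-i\tau y .
\end{equation}
Since $\rho$ is real,
\begin{equation}\label{eq:Divergence}
\rho=\frac1{2\pi}\left(\partial_x\re G-\partial_y\im G\right)
=\frac1{2\pi}\left(\frac\tau q+\tau+\frac{x\,\partial_x\tau}{q^2}+y\,\partial_y\tau\right).
\end{equation}
Differentiating $h(z,\tau)=1$ yields
\[
\left(\partial_x\tau,\partial_y\tau\right)=\frac{\left(2xq^{-2},\,2y\right)}{4p^2x^2q^{-3}+p^4(1+p^2\tau)^{-2}} .
\]
Substituting this into (\ref{eq:Divergence}) proves (\ref{eq:RhoGUE}). \qed

\subsection{Comparison with the Quaternion Solution}

G\"orlich and Jarosz write their solution in terms of $\omega=\re G$. Let $z\in\Omega$ and $x\neq0$. From (\ref{eq:GGUE}) we have $x-2p^2\omega=x/q$ and $x-p^2\omega=x(1+p^2\tau)/q$, whence
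\[
\tau=\frac\omega{x-2p^2\omega},\qquad G=\omega+i\frac{y\omega}{2p^2\omega-x}.
\]
Multiplied by $x-p^2\omega$, the equation $h(z,\tau)-1=0$ becomes
\[
\left[(x-2p^2\omega)^2+y^2-1\right](x-p^2\omega)+p^2(x-2p^2\omega)=0,
\]
or, after expansion,
\[
(p^2-1)x+x^3+xy^2+p^2(1-2p^2-5x^2-y^2)\,\omega+8p^4x\,\omega^2-4p^6\omega^3=0 .
\]
These are the Green's function and the cubic equation of~\cite{GJ}. Our root is simple, since $\partial_th\neq0$. The rational expression for the density in~\cite{GJ} is the first formula in (\ref{eq:Divergence}), evaluated by implicit differentiation of this cubic, so it coincides with (\ref{eq:RhoGUE}). The proof also identifies the correct root: it is the unique one with $0<\omega/x<1/(1+2p^2)$.


\section{Summary and Prospects}
\label{s:Summary}

We have obtained the Green's function, the density and the borderline for all three models of~\cite{GJ}, together with convergence of the eigenvalue distributions. The analysis of small singular values is replaced by the algebraic identity (\ref{eq:Key}). The free addition law is replaced by the addition of complex numbers in Lemma~\ref{l:Square}. In each model the borderline is where a one--dimensional maximizer reaches an end of its interval.

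By the borderline we mean the boundary of the support of the limiting density, and we make no claim about individual outlying eigenvalues. The eigenvector correlator, which serves in~\cite{GJ} to locate the borderline, is not needed here and has not been studied.

The bounds (\ref{eq:Sandwich}) assume nothing about $A$. For $z\neq0$ we have $|\det(z1_N-AU)|=|z|^N|\det(U^\dagger-A/z)|$, so they justify the exchange proposed in~\cite{FK} for $AU$ with any deterministic $A$, with an error of at most $\ln(N+1)/N$ in the potential. It is natural to ask for a similar bound on the orthogonal group. Our proof does not give one, because it averages over the phase $\zeta$.


\end{document}
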